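# Supermartingale Certificates without Determinisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supermartingale proof rules for linear temporal logic (LTL) compose a stochastic system with a deterministic or limit-deterministic automaton. In the worst case, a certificate then consists of doubly exponentially many functions. We prove that singly exponentially many suffice, for Markov chains on arbitrary measurable state spaces and with no assumption on hitting times. We give two sound and complete proof rules over nondeterministic automata, one for almost-sure satisfaction and one for the exact satisfaction probability. Their supermartingales are built as sums of discounted value functions. We also prove unconditional lower bounds for all local semialgebraic rules that bound the satisfaction probability arbitrarily well. Such rules need exponentially many functions on Markov chains and doubly exponentially many on Markov decision processes.

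## 1 Introduction

A supermartingale certificate reduces a temporal property of a stochastic system to inequalities about a single step. Such certificates apply to infinite and continuous state spaces, and they now cover all $\omega$-regular properties [3, 4, 15, 18]. Complete real-valued rules are known for countable Markov chains [2]. These rules all begin with a deterministic or limit-deterministic automaton and ask for at least one function per automaton state. For an LTL formula of size $n$, this means $2^{2^{\Theta(n)}}$ functions in the worst case [17, 22].

Two neighbouring settings avoid this cost. Non-probabilistic programs are verified with ranking functions over a nondeterministic automaton [23]. Finite Markov chains are model checked without determinisation [8, 10, 11]. Neither method transfers directly to general stochastic systems. The first excludes every violating trajectory, including those of probability zero. The second analyses the strongly connected components of a finite graph.

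This raises the question of whether complete supermartingale certificates for LTL need determinisation. We answer it with an idea of Abate, Contro, Giacobbe, Martínez-Suñé and Roy [1]: a value function, discounted only at selected steps, is itself a certificate. They work with a deterministic automaton and assume uniform bounds on expected hitting times or visit counts. We observe that a return may be collected along an automaton run that is chosen with knowledge of the future. If the choice is consistent from one step to the next, the expected return still satisfies a one-step Bellman inequality.

**Proof rules.** We give a sound and complete rule for almost-sure satisfaction with $O(4^n)$ functions (Theorem 1). We give a second rule, with at most $(n+1)2^n$ functions, that attains the exact satisfaction probability (Theorem 2). Both hold on every measurable state space.

**Lower bounds.** Every sound and $\varepsilon$-complete local rule for probability bounds needs $2^{\Omega(n)}$ functions on Markov chains and $2^{2^{\Omega(n)}}$ on Markov decision processes (Theorem 3). These bounds do not assume that the rule uses automata.

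Thus the cost of determinisation can be avoided when certifying a given policy, but not when certifying the optimal probability over all policies.

## 2 LTL Verification with Nondeterministic Automata

**Definition 1 (Labelled Markov chain).** A *labelled Markov chain* $\mathcal M=(S,P,\mu,L)$ consists of a measurable space $S$, a stochastic kernel $P$ on $S$, an initial distribution $\mu$, and a measurable labelling $L:S\to\Sigma$, where $\Sigma=2^{AP}$ is finite.

A Markov decision process (MDP) under a stationary or finite-memory policy is such a chain. We write $(S_t)_{t\ge0}$ for the process, $\mathcal F_t$ for its filtration, and $\Pr$ and $\Pr_s$ for its law when started from $\mu$ and from $s$. The shift $\theta$ deletes the first state of a trajectory. A measurable set $Z$ is *absorbing* if $P(s,Z)=1$ for all $s\in Z$.

**Definition 2 (Automaton).** An *automaton* $\mathcal A=(Q,\delta,Q_0,F_1,\dots,F_k)$ has a set $Q$ of $m$ states, a transition map $\delta:Q\times\Sigma\to2^Q$, initial states $Q_0$, and sets $F_i\subseteq Q$. A *run* on a finite or infinite word $\sigma$ satisfies $q_{t+1}\in\delta(q_t,\sigma_t)$ and may start in any state. An infinite run is *accepting* if it visits every $F_i$ infinitely often. The automaton is

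- *diamond-free* if no two distinct runs on the same finite word have the same first state and the same last state;
- *unambiguous* if every word has at most one accepting run from $Q_0$, and every state lies on some accepting run from $Q_0$.

The last requirement is met by deleting useless states. If none remain, our results are trivial, so we assume $m\ge1$.

Let $\mathcal K$ be the family of sets $K_u$, where $K_u$ collects the last states of the runs from $Q_0$ on the finite word $u$. An unambiguous automaton is diamond-free and has three further properties:

- **(U1)** On each finite word, at most one run leads from $Q_0$ to a given state.
- **(U2)** On each infinite word, each state starts at most one accepting run.
- **(U3)** No word is accepted from two distinct states of a set $K\in\mathcal K$.

In each case, a counterexample extends by a prefix or a suffix to two accepting runs from $Q_0$ on one word.

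We use the standard tableau for LTL [24]. Let $\varphi$ have $n$ distinct subformulas. The states are the sets of subformulas, and $q'\in\delta(q,a)$ holds when:

- $q$ agrees with $a$ on atomic subformulas and respects $\neg$ and $\wedge$;
- $\mathbf X\alpha\in q$ if and only if $\alpha\in q'$;
- $\alpha\mathbf U\beta\in q$ if and only if $\beta\in q$, or both $\alpha\in q$ and $\alpha\mathbf U\beta\in q'$.

Each subformula $\alpha\mathbf U\beta$ contributes the acceptance set $\{q:\alpha\mathbf U\beta\notin q\text{ or }\beta\in q\}$. By induction on subformulas, every word has exactly one accepting run, which lists the subformulas true at each position. Take as initial the states that contain $\varphi$, or those that do not, and delete useless states. This gives unambiguous automata $\mathcal A_\varphi$ and $\mathcal A_{\neg\varphi}$ with $m\le2^n$ and $k\le n$.

A *node* is a pair $x=(s,q)\in S\times Q$, and we abbreviate $\delta(q,L(s))$ to $\delta(s,q)$. A run on a trajectory $s_0s_1\cdots$ is a run on its word of labels, and it *visits* the nodes $(s_t,q_t)$. We write $\Pr(\mathcal A)$ for the probability that there is an accepting run from $Q_0$, and we put
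$$h(s,q):=\Pr\nolimits_s(\text{there is an accepting run from }q).$$

**Definition 3 (Successor sum).** For measurable $f:S\times Q\to[0,\infty]$, let
$$\mathcal Tf(s,q):=\sum_{q'\in\delta(s,q)}\mathbb E_s[f(S_1,q')].$$

For a deterministic automaton, $\mathcal T$ is the usual post-expectation. In general it is not a Markov operator, since $\mathcal T1$ may vanish or exceed one.

## 3 Value Functions as Certificates over Nondeterministic Automata

We present two proof rules. The first excludes accepting runs of an automaton for the negated property. The second bounds the acceptance probability from below. We start with the lemmas they share. All lemmas are proved in Appendix A.

A *gauge* is a nonincreasing function $\psi:[0,\infty)\to(0,\infty)$. It takes the place of the constant decrease $\varepsilon$ of a ranking supermartingale.

**Lemma 1.** *Let $\delta:S\times Q\to2^Q$ be any measurable transition map, let $N\subseteq D$ be measurable sets of nodes, and let $\psi$ be a gauge. Suppose that a measurable $W:S\times Q\to[0,\infty)$ satisfies $\mathcal TW\le W-\psi(W)\mathbf 1_N$ on $D$. Then, almost surely, no run eventually stays in $D$ and visits $N$ infinitely often.*

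With a single discount factor, the decrease of a value function may be arbitrarily small. The next lemma shows that summing over discount factors gives a decrease controlled by a gauge.

**Lemma 2.** *Consider finitely many families $(V_\gamma)_{0<\gamma<1}$ of measurable functions $S\times Q\to[0,m]$, each tending to $0$ pointwise as $\gamma\uparrow1$. There are discount factors $\gamma_1<\gamma_2<\cdots<1$, an absorbing set $Z$ with $\mu(Z)=1$, and a gauge $\chi$ such that:*

1. *for every family, $\sum_rV_{\gamma_r}$ is finite on $Z\times Q$;*
2. *whenever $\kappa>0$, $0\le v_r\le\kappa$ and $w=\sum_rv_r<\infty$,*
$$\sum_r(1-\gamma_r)(\kappa-v_r)\ \ge\ \kappa\,\chi(w/\kappa).$$

Our first rule assigns a level to every node. It proves that every infinite run returns to level $0$ infinitely often, and that no accepting run does so.

**Definition 4 (Ranking certificate).** A *ranking certificate* for $\mathcal A$ consists of a gauge $\psi$, a measurable set $I\subseteq S\times Q$, and measurable maps
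$$\ell:S\times Q\to\{0,\dots,m\},\qquad U_0,\dots,U_k,\,W_1,\dots,W_m:S\times Q\to[0,\infty).$$
Put $C_0=\{\ell=0\}$ and $C_b=S\times F_b$ for $1\le b\le k$. For a *phase* $b\in\{0,\dots,k\}$, let $b^x=(b+1)\bmod(k+1)$ if $x\in C_b$, and $b^x=b$ otherwise. We require:

$$\forall q\in Q_0:\quad\mu\{s:(s,q)\in I\}=1,\tag{1}$$

$$\forall x\in I:\quad\mathcal T\mathbf 1_{I^c}(x)=0,\tag{2}$$

$$\forall x\in I,\ 0\le b\le k:\quad\mathcal TU_{b^x}(x)\le U_b(x)-\psi(U_b(x))\,\mathbf 1_{\{b=0,\ \ell(x)=0\}},\tag{3}$$

$$\forall x\in I,\ 1\le j\le\ell(x):\quad\mathcal TW_j(x)\le W_j(x)-\psi(W_j(x))\,\mathbf 1_{\{j=\ell(x)\}}.\tag{4}$$

Along a run, the phase changes from $b$ to $b^x$ on leaving the node $x$. We call a visit to $C_0$ in phase $0$ a *tick*. A run has infinitely many ticks exactly when it is accepting and visits level $0$ infinitely often.

We now construct the value functions that make this rule complete. Throughout Lemmas 3–5, $\mathcal A$ is diamond-free. Then at most $m$ infinite runs start from a given node on a given trajectory. Indeed, $m+1$ such runs would have distinct prefixes of some common length, and two of these would end in the same state. Let
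$$e(s,q):=\mathbb E_s[\text{number of infinite runs from }q]\in[0,m].$$
Call a node *heavy* if $e\ge\frac1{2m}$ there, and *light* otherwise. The heavy nodes will form level $0$.

**Lemma 3.** *For every $s\in S$, $\Pr_s$-almost surely no infinite run visits only light nodes.*

Let $I_0=\{h=0\}$, and take $C_0$ to be the set of heavy nodes. Write $N_b(\rho)$ for the number of ticks of a run $\rho$ started in phase $b$. For $x=(s,q)\in I_0$, define
$$V^b_\gamma(x):=\mathbb E_s\Big[\sum_{\rho\text{ infinite run from }q}\big(1-\gamma^{N_b(\rho)}\big)\Big],$$
and set $V^b_\gamma=0$ elsewhere. This is a value function with state-dependent discount. A tick earns $1-\gamma$ and is discounted by $\gamma$, while other steps earn nothing and are undiscounted. Only runs that survive forever are paid.

**Lemma 4.** *We have $0\le V^b_\gamma\le e$, and $V^b_\gamma\to0$ pointwise as $\gamma\uparrow1$. For all $x\in I_0$ we have $\mathcal T\mathbf 1_{I_0^c}(x)=0$ and*
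$$\mathcal TV^{b^x}_\gamma(x)\le V^b_\gamma(x)-(1-\gamma)\big(e(x)-V^b_\gamma(x)\big)\mathbf 1_{\{b=0,\ x\text{ heavy}\}}.$$

The main difficulty is to certify the conclusion of Lemma 3. The runs through light nodes form an almost surely finite tree, but its expected size may be infinite. Paying all these runs need not give a supermartingale, because runs multiply. We therefore pay only a run that lasts longest.

**Definition 5 (Leader).** Fix a linear order on $Q$ and a measurable set $D$ of light nodes. For a trajectory $\omega$, let $\mathrm{Reach}(\omega)$ be the set of pairs $(t,q_t)$ such that some run $q_0\cdots q_t$ on $\omega$, from any state, visits only nodes of $D$. Suppose that this set is finite and nonempty, and let $(T,q^*)$ be its lexicographically greatest element. A state is a *leader* of $\omega$ if it starts a run within $D$ that is in $q^*$ at time $T$. In all other cases, $\omega$ has no leader. Put
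$$\lambda^D(s,q):=\Pr\nolimits_s(q\text{ is a leader}),\qquad V^D_\gamma(s,q):=\mathbb E_s\big[\mathbf 1_{\{q\text{ is a leader}\}}(1-\gamma^{T+1})\big].$$

**Lemma 5.** *We have $0\le V^D_\gamma\le\lambda^D$, and $V^D_\gamma\to0$ pointwise as $\gamma\uparrow1$. Moreover:*

1. *if the fibre $\{q:(s,q)\in D\}$ is nonempty, it contains a state $q$ with $\lambda^D(s,q)\ge1/m$;*
2. *on $D$ we have $\mathcal TV^D_\gamma\le V^D_\gamma-(1-\gamma)(\lambda^D-V^D_\gamma)$.*

**Theorem 1.** *Let $\mathcal M$ be a labelled Markov chain on any measurable space, and let $\mathcal A$ be an automaton.*

1. ***Soundness:*** *If $\mathcal A$ has a ranking certificate, then $\Pr(\mathcal A)=0$.*
2. ***Completeness:*** *If $\mathcal A$ is diamond-free and $\Pr(\mathcal A)=0$, then $\mathcal A$ has a ranking certificate.*

The certificate is small because of Lemma 5(1). Each application of the lemma ranks at least one remaining automaton state over every $s$ simultaneously. Hence $m$ levels suffice, however large $S$ is.

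*Proof (Theorem 1).*

*Soundness.* There are countably many finite sequences of automaton states. So by (1) and (2), almost surely all runs from $Q_0$ stay in $I$.

For each $j\ge1$, condition (4) lets us apply Lemma 1 to $W_j$, with $D=I\cap\{\ell\ge j\}$ and $N=I\cap\{\ell=j\}$. Almost surely, therefore, no run in $I$ has $j$ as the least level that it visits infinitely often. It follows that, almost surely, every infinite run from $Q_0$ visits level $0$ infinitely often.

Next consider the state set $Q\times\{0,\dots,k\}$, with transitions $\delta'(s,(q,b))=\delta(s,q)\times\{b^{(s,q)}\}$ and the function $(s,(q,b))\mapsto U_b(s,q)$. Condition (3) is the hypothesis of Lemma 1, where $D$ consists of the nodes over $I$ and $N$ of the ticks among them. Almost surely, therefore, no run in $I$ has infinitely many ticks. Together, the two conclusions exclude accepting runs from $Q_0$.

*Completeness: the levels.* Let $D_1$ be the set of light nodes, and define
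$$D_{j+1}:=\{x\in D_j:\lambda^{D_j}(x)<1/m\}.$$
By Lemma 5(1), each step removes a state from every nonempty fibre, so $D_{m+1}=\emptyset$. Let $\ell=0$ on heavy nodes and $\ell=j$ on $D_j\setminus D_{j+1}$. Then $\{\ell\ge j\}=D_j$ for $j\ge1$.

*The functions.* Apply Lemma 2 to the families $V^b_\gamma$ for $0\le b\le k$ and $V^{D_j}_\gamma$ for $1\le j\le m$. With $c=\frac1{2m}$, put
$$I:=I_0\cap(Z\times Q),\qquad\psi(w):=c\,\chi(w/c),$$
$$U_b:=\mathbf 1_{Z\times Q}\sum_rV^b_{\gamma_r},\qquad W_j:=\mathbf 1_{Z\times Q}\sum_rV^{D_j}_{\gamma_r}.$$
These functions are finite and nonnegative. Since $\chi$ is nonincreasing,
$$\kappa\,\chi(w/\kappa)\ge\psi(w)\quad\text{whenever }\kappa\ge c.\tag{5}$$

*Conditions (1) and (2).* As $\Pr(\mathcal A)=0$, the function $h(\cdot,q)$ vanishes $\mu$-almost everywhere for each $q\in Q_0$. Together with $\mu(Z)=1$, this gives (1). Condition (2) follows from Lemma 4 and the fact that $Z$ is absorbing.

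*Condition (3).* Fix $x\in I$ and sum the inequality of Lemma 4 over $\gamma=\gamma_r$, using monotone convergence. Away from ticks, this gives $\mathcal TU_{b^x}(x)\le U_b(x)$. At a tick we have $e(x)\ge c$. Lemma 2(2) with $\kappa=e(x)$, followed by (5), then shows that the decrease is at least $\psi(U_0(x))$.

*Condition (4).* Fix $x\in I$ and $1\le j\le\ell(x)$, so that $x\in D_j$. Summing Lemma 5(2) gives
$$\mathcal TW_j(x)\le W_j(x)-\sum_r(1-\gamma_r)\big(\lambda^{D_j}(x)-V^{D_j}_{\gamma_r}(x)\big).$$
The sum is nonnegative. If $j=\ell(x)$, then $\lambda^{D_j}(x)\ge1/m\ge c$, and the sum is at least $\psi(W_j(x))$ by Lemma 2(2) and (5). ∎

**Corollary 1.** *A labelled Markov chain satisfies an LTL formula $\varphi$ with $n$ subformulas almost surely if and only if $\mathcal A_{\neg\varphi}$ has a ranking certificate. Counting the invariant and the levels, the certificate consists of $O(4^n)$ functions on $S$ and one gauge.*

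*Example 1.* Consider the symmetric random walk on $\mathbb N$, which moves from $0$ to $1$, and let $a$ hold only at $0$. We certify $\mathbf{GF}\,a$. Its negation is recognised by an unambiguous automaton with $Q=Q_0=\{q_0,q_1\}$ and $F_1=\{q_1\}$. State $q_0$ loops on every letter and may move to $q_1$ on $a$. State $q_1$ loops on $\neg a$ and has no successor on $a$.

Take $I=S\times Q$ and $\ell(s,q_i)=i$. Let $U_0(s,q_0)=1$ and $W_1(s,q_1)=1+\sqrt s$, and set all other values to zero. For $s\ge1$, the expected decrease of $W_1$ at $(s,q_1)$ is at least $\frac18(s+1)^{-3/2}$, and at $s=0$ it is $1$. So (1)–(4) hold with $\psi(w)=\frac18(1+w)^{-3}$. Here infinitely many runs enter the accepting state, and each has infinite expected lifetime. ∎

We turn to the second rule. It uses a function $G$ that underestimates $h$, and it measures progress relative to $G$.

**Definition 6 (Probability certificate).** A *probability certificate* for $\mathcal A$ consists of a gauge $\psi$ and measurable functions $G:S\times Q\to[0,1]$ and $R_1,\dots,R_k:S\times Q\to[0,\infty)$ such that:

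$$\forall s\in S,\ K\in\mathcal K:\quad\sum_{q\in K}G(s,q)\le1,\tag{6}$$

$$\forall x\in S\times Q:\quad\mathcal TG(x)\ge G(x),\tag{7}$$

$$\forall i,\ \forall x\notin S\times F_i\text{ with }G(x)>0:\quad\mathcal TR_i(x)\le R_i(x)-G(x)\,\psi\Big(\frac{R_i(x)}{G(x)}\Big).\tag{8}$$

Its *value* is $\sum_{q\in Q_0}\int G(s,q)\,\mu(ds)$.

**Theorem 2.** *Let $\mathcal M$ be a labelled Markov chain on any measurable space, and let $\mathcal A$ be unambiguous.*

1. ***Soundness:*** *Every probability certificate has value at most $\Pr(\mathcal A)$.*
2. ***Completeness:*** *Some probability certificate has value exactly $\Pr(\mathcal A)$.*

Weighting by $G$ turns the nondeterministic product into a Markov chain. Condition (8) makes this chain accepting. Conditions (6) and (7) ensure that it puts no more mass on any set of trajectories than $\mathcal M$ does.

*Proof (Theorem 2).* For soundness, consider a certificate of value $p$. We may assume $p>0$.

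*The weighted chain.* On $J=\{G>0\}$, define a Markov chain $(\hat S_t,\hat q_t)$ with law $\widehat{\Pr}$. Its initial distribution is $p^{-1}\mathbf 1_{Q_0}(q)G(s,q)\mu(ds)$, and its kernel is
$$\hat Pf(x):=\frac{\mathcal T(Gf)(x)}{\mathcal TG(x)},$$
where $Gf$ is taken to be zero outside $J$. By (7), the denominator lies in $(0,m]$. Almost surely, $(\hat q_t)$ is a run from $Q_0$ on $(\hat S_t)$.

*Acceptance.* Let $\hat R_i=R_i/G$ on $J$. On $J\setminus(S\times F_i)$, conditions (7) and (8) give
$$\hat P\hat R_i\le\frac{\mathcal TR_i}{G}\le\hat R_i-\psi(\hat R_i).$$
Apply Lemma 1 to the weighted chain, with a one-state automaton and $D=N=J\setminus(S\times F_i)$. It shows that $F_i$ is almost surely visited infinitely often. So $(\hat q_t)$ is almost surely accepting.

*Domination.* Let $E$ be an event that depends on the first $t+1$ states of a trajectory, and write $x_u=(S_u,q_u)$. Multiplying out the kernel gives
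$$p\,\widehat{\Pr}\big((\hat S_u)_u\in E\big)=\mathbb E\Big[\mathbf 1_E\sum_{q_0\cdots q_t}G(x_t)\prod_{u<t}\frac{G(x_u)}{\mathcal TG(x_u)}\Big],$$
where the sum ranges over the runs from $Q_0$ that stay in $J$. By (7), each product is at most $1$. By (U1), these runs end in distinct states of one set $K\in\mathcal K$. So the sum is at most $1$ by (6), and
$$p\,\widehat{\Pr}\big((\hat S_u)_u\in E\big)\le\Pr(E).$$
Such events form a generating algebra, so the monotone class theorem extends the inequality to all measurable $E$. Taking $E$ to be the set of accepted trajectories gives $p\le\Pr(\mathcal A)$.

*Completeness.* Let $E_q$ be the event that there is an accepting run from $q$. This run is unique by (U2). Let $\tau_i$ be the time of its first visit to $F_i$, and define
$$\bar V^i_\gamma(s,q):=\mathbb E_s\big[\mathbf 1_{E_q}(1-\gamma^{\tau_i})\big].$$
Then $0\le\bar V^i_\gamma\le h$, and $\bar V^i_\gamma\to0$ as $\gamma\uparrow1$, because $\tau_i$ is finite on $E_q$.

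By (U2), we have $\mathbf 1_{E_q}=\sum_{q'\in\delta(S_0,q)}\mathbf 1_{E_{q'}}\circ\theta$. The Markov property gives $\mathcal Th=h$. If $q\notin F_i$, deleting the first step of the run lowers $\tau_i$ by one. Hence, at $x=(s,q)$,
$$\mathcal T\bar V^i_\gamma(x)=\bar V^i_\gamma(x)-(1-\gamma)\,\mathbb E_s\big[\mathbf 1_{E_q}\gamma^{\tau_i-1}\big]\le\bar V^i_\gamma(x)-(1-\gamma)\big(h(x)-\bar V^i_\gamma(x)\big).\tag{9}$$

Apply Lemma 2 to these families, and put
$$G=\mathbf 1_{Z\times Q}\,h,\qquad R_i=\mathbf 1_{Z\times Q}\sum_r\bar V^i_{\gamma_r},\qquad\psi=\chi.$$
Condition (6) follows from (U3). Condition (7) holds because $\mathcal Th=h$ and $Z$ is absorbing. Condition (8) follows by summing (9) and using Lemma 2(2) with $\kappa=h(x)$. Finally, $\mu(Z)=1$ and the events $E_q$ for $q\in Q_0$ are disjoint, so the value is $\Pr(\mathcal A)$. ∎

In the tableau, no word is accepted from two different states. We may therefore replace (6) by the single stronger inequality $\sum_{q\in Q}G(s,q)\le1$, which the certificate just constructed satisfies.

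**Corollary 2.** *For an LTL formula $\varphi$ with $n$ subformulas, $\Pr(\varphi)\ge p$ holds if and only if $\mathcal A_\varphi$ has a probability certificate of value at least $p$. The certificate consists of at most $(n+1)2^n$ functions on $S$ and one gauge, subject to $O(n2^n)$ inequalities per state. Upper bounds are certified in the same way with $\mathcal A_{\neg\varphi}$.*

For a general unambiguous automaton, $\mathcal K$ may be exponentially large, but it need not be enumerated. Write $g=G(s,\cdot)$. Ask for a symmetric $m\times m$ matrix $Y$ with diagonal $g$ such that $Y-gg^{\top}$ is positive semidefinite and $Y_{qq'}=0$ whenever $q\ne q'$ lie in a common $K\in\mathcal K$. This is the theta-body condition [14]. Testing against the indicator vector of $K$ gives $\sum_Kg\ge(\sum_Kg)^2$, and hence (6). Our certificate meets the condition with $Y_{qq'}=\mathbf 1_Z(s)\Pr_s(E_q\cap E_{q'})$, since $Y-gg^\top$ is then a covariance matrix. So both rules have size polynomial in the automaton.

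*Example 2.* Change the walk of Example 1 so that, from $s\ge1$, it moves up with probability $2/3$. With the same automaton, take $\psi\equiv1$ and
$$G(s,q_0)=2^{-s},\quad G(s,q_1)=1-2^{-s},\quad R_1(s,q_0)=(3s+5)2^{-s},\quad R_1(s,q_1)=0.$$
Condition (6) holds, and (7) and (8) hold with equality. The value is $1$, so $\mathbf{FG}\,\neg a$ holds almost surely. ∎

## 4 Lower Bounds

We now show that Corollary 2 is optimal up to the constant in the exponent, and that it has no analogue for MDPs. Finite models suffice for both claims.

*Local proof rules.* We consider finite labelled MDPs with an initial state $s_0$. The *graph* of such a model is all its data except the values of the nonzero transition probabilities.

**Definition 7 (Local rule).** A *local rule of dimension $d$* assigns a semialgebraic condition to each state $s$ of each graph. The condition relates a vector $w(s)\in\mathbb R^d$, the vectors $w(s')$ at the successors of $s$, and the probabilities of the transitions leaving $s$. At $s_0$ it may also involve a number $p$. A map $w:S\to\mathbb R^d$ *proves* $p$ if all conditions hold. The rule is *sound* for a quantity $\mathrm{val}$ if no $p>\mathrm{val}$ has a proof. It is *$\varepsilon$-complete* if every $p<\mathrm{val}$ has one.

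The conditions may depend arbitrarily on the whole graph. Invariants, levels and global constants can be stored as coordinates of $w$. On a finite chain, the gauge in Definition 6 is evaluated at finitely many points, so it can be taken to be $1$ after rescaling the $R_i$. That definition then gives a sound and $\varepsilon$-complete local rule of dimension $m(k+1)$.

*Specifications.* For $n\ge1$, consider the formula of size $O(n)$
$$\varphi_n:=\mathbf F\Big(\mathit{in}\wedge\bigwedge_{i=1}^n\big(a_i\leftrightarrow\mathbf F(\mathit{out}\wedge a_i)\big)\Big).$$
On the models below, it says that the bit vector output at the end was listed earlier. Such membership properties are the standard source of lower bounds for deterministic automata [17]. Prefixes that list different sets of vectors are distinguished by some output, so a deterministic automaton for $\varphi_n$ has at least $2^{2^n}$ states. The saving in Corollaries 1 and 2 is therefore exponential on this family.

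**Theorem 3.** *Let a local rule of dimension $d$ be sound and $\varepsilon$-complete for $\mathrm{val}$.*

1. ***Markov chains:*** *If $\mathrm{val}=\Pr(\varphi_n)$ on finite Markov chains, then $d\ge2^n-2$.*
2. ***MDPs:*** *If $\mathrm{val}$ is the maximal probability of $\varphi_n$ over all history-dependent policies of a finite MDP, or if it is the minimal one, then $d\ge\binom{2^n}{2^{n-1}}-1$.*

We build models in which all trajectories pass through one state. The vector at that state must then nearly determine the transition probabilities that follow it.

*Proof (Theorem 3).*

*The models.* Let $M=2^n$, and let $\mathcal C$ be a family of $N$ nonempty subsets of $\{0,1\}^n$. From $s_0$, the model picks $C\in\mathcal C$ with probability $y_C>0$. It follows a path with one state for each $u\in C$, labelled $\{\mathit{in}\}\cup\{a_i:u_i=1\}$. All these paths lead to a common state $z$. From $z$, the model moves to an absorbing state $v\in\{0,1\}^n$, labelled $\{\mathit{out}\}\cup\{a_i:v_i=1\}$. The states $s_0$ and $z$ have empty labels. Thus $\varphi_n$ holds exactly when $v\in C$.

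We parametrise the transitions from $z$ by a point $x$ of an open set $O\subseteq\mathbb R^{\mathcal C}$, so that the graph is fixed and
$$\mathrm{val}=\langle y,x\rangle.\tag{10}$$

For Markov chains, let $\mathcal C$ consist of the singletons $\{v\}$ with $v\ne0^n$. State $z$ moves to $v$ with probability $x_{\{v\}}$, and to $0^n$ with the remaining probability. Then $N=M-1$, and (10) holds on $O=\{x>0:\sum_Cx_C<1\}$.

For MDPs, let $\mathcal C$ consist of the sets of size $M/2$, so that $N=\binom M{M/2}$. State $z$ has one action for each $C'\in\mathcal C$. With probability $x_{C'}$, this action outputs a uniform element of $C'$. Otherwise it outputs a uniform element of the complement. After $C$ has been listed, it succeeds with probability
$$x_{C'}\alpha+(1-x_{C'})(1-\alpha),\qquad\text{where }\alpha=\tfrac2M|C\cap C'|.$$
This equals $x_C$ when $C'=C$. When $C'\ne C$, we have $\alpha\le1-\frac2M$.

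- **Maximum.** Take $O=(1-\frac1M,1)^{\mathcal C}$. An action $C'\ne C$ succeeds with probability at most $\alpha+\frac1M\le1-\frac1M<x_C$.
- **Minimum.** Take $O=(0,\frac1M)^{\mathcal C}$. An action $C'\ne C$ succeeds with probability at least $(1-\frac1M)\frac2M\ge\frac1M>x_C$.

In both cases the action $C$ is optimal, which gives (10).

*The interface at $z$.* Fix a Euclidean sphere $\mathbb S\subset O$ with centre $o$ and positive radius. Call $\xi\in\mathbb R^d$ *compatible* with $x\in\mathbb S$ if the conditions at $z$ and at the absorbing states can be met with $w(z)=\xi$ and parameter $x$. This relation involves neither $y$ nor $p$, and it is semialgebraic by the Tarski–Seidenberg theorem. By semialgebraic choice [12, Ch. 6], there is a semialgebraic map $f$ that selects a compatible point $f(\xi)\in\mathbb S$ for every $\xi$ that has one.

*Splicing proofs.* Let $\mathbb S^+$ be the set of $x\in\mathbb S$ for which all coordinates of $x-o$ are positive. Fix $x\in\mathbb S^+$ and $\eta>0$, and put $y=(x-o)/\|x-o\|_1$. By $\varepsilon$-completeness, some $w$ proves $p=\langle y,x\rangle-\eta$ in the model $(y,x)$. Let $x'=f(w(z))$.

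Keep $w$ at $z$ and at all earlier states. At the absorbing states, use vectors that witness compatibility with $x'$. The result proves $p$ in the model $(y,x')$, so soundness gives $\langle y,x-x'\rangle\le\eta$. Since $x$ and $x'$ are equidistant from $o$,
$$\|x-x'\|_2^2=2\langle x-o,x-x'\rangle\le2\eta\,\|x-o\|_1.$$

*Dimension.* As $\eta$ was arbitrary, the closure of the image of $f$ contains $\mathbb S^+$, which has dimension $N-1$. The dimension of a semialgebraic set does not increase under semialgebraic maps or under closure [12, Ch. 4]. The domain of $f$ lies in $\mathbb R^d$, so $d\ge N-1$. ∎

## 5 Related Work

*Supermartingales for $\omega$-regular properties.* Rules for persistence and recurrence [9] were extended to deterministic Streett automata [3, 4] and limit-deterministic Büchi automata [15]. Kura and Unno [18] obtain completeness with distribution-valued certificates. The closest completeness result is due to Abate, Giacobbe, Ichtchenko and Roy [2]. They reduce Streett acceptance to termination and safety on general state spaces. From this they derive real-valued rules for countable chains that are complete in the almost-sure case and $\varepsilon$-complete in the quantitative case. Both works reach LTL through deterministic automata. Co-Büchi barrier certificates [6] use universal automata, but they bound the number of visits to accepting states by a constant and give sufficient conditions. To our knowledge, ours are the first complete rules of singly exponential size. They also cover uncountable spaces and attain the exact probability.

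*Model checking without determinisation.* Courcoubetis and Yannakakis [10] check LTL on finite chains in singly exponential time. Later work uses separated and unambiguous automata [8, 11], treats recursive Markov chains [13], and computes witnessing subsystems of finite chains [7]. The operator $\mathcal T$ and the equation $\mathcal Th=h$ come from this line of work. The weighted chain in Theorem 2 is a Doob transform, and for $G=h$ it corresponds to the conditioned chain of [10]. These methods analyse a finite graph or a finite summary of the system. Our rules need neither.

*Constructing certificates.* Reading discounted value functions as certificates, including the state-dependent discount, is the idea of [1]. We borrow several other devices:

- A decrease that depends on the current value appears in McIver et al. [20].
- Summing a vanishing sequence of supermartingales goes back to Mertens, Samuel-Cahn and Zamir [21], and is used for termination in [19].
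- Lexicographic levels follow [5, 18].
- The threshold argument of Lemma 3 parallels the use of the zero–one law in [2].
- Removing one automaton state per round is reminiscent of the ranks of Kupferman and Vardi [16].

The new ingredient in Theorem 1 is the choice of which runs to pay, in particular the leaders. It keeps the Bellman inequalities valid for an operator that is not stochastic.

## 6 Towards Certificate Synthesis without Determinisation

We have shown that LTL properties of Markov chains have complete supermartingale certificates of singly exponential size on all measurable state spaces. For local rules that bound probabilities, this order is optimal, and MDPs require one more exponential.

*On the assumptions.* Completeness is relative to measurable functions and an arbitrary gauge. It does not promise a certificate within a given polynomial or neural template. Under uniform bounds like those of [1], the sums and the gauge are unnecessary. Suppose that the expected total number of ticks on infinite runs is at most $\bar He$ on $I_0$. Suppose also that $T+1$ has conditional expectation at most $\bar H$ given that a node is a leader. Jensen's inequality then gives $e-V^b_\gamma\ge e\gamma^{\bar H}$ and $\lambda^D-V^D_\gamma\ge\lambda^D\gamma^{\bar H}$. Any single discount factor thus yields a bounded ranking certificate with constant gauge $(1-\gamma)\gamma^{\bar H}/(2m)$.

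*Comparing the two rules.* Probability certificates are smaller and quantitative, but $G$ has to track acceptance probabilities, which may be hard to fit with a template. Ranking certificates involve only an invariant, levels and supermartingale inequalities, and they are sound for every automaton. Theorem 3 concerns probability bounds and gives no lower bound for rules restricted to almost-sure satisfaction.

*Towards synthesis.* For a constant gauge, conditions (6)–(8) are linear in the unknown functions once the support of $G$ is fixed. The same holds for (3) and (4) once the invariant and the levels are fixed. They therefore have the form used by existing template-based methods. We have not evaluated them experimentally.

## References

1. Abate, A., Contro, D., Giacobbe, M., Martínez-Suñé, A., Roy, D.: Value functions as supermartingale certificates. arXiv:2605.31524 (2026)
2. Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete $\omega$-regular supermartingale certificates. LICS (2026). arXiv:2605.21134
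3. Abate, A., Giacobbe, M., Roy, D.: Stochastic omega-regular verification and control with supermartingales. CAV (2024)
4. Abate, A., Giacobbe, M., Roy, D.: Quantitative supermartingale certificates. CAV (2025)
5. Agrawal, S., Chatterjee, K., Novotný, P.: Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL (2018)
6. Ajeleye, D., Zamani, M.: Co-Büchi control barrier certificates for stochastic control systems. IEEE Control Syst. Lett. 8 (2024)
7. Baier, C., Chau, C., Drobitko, V., Jantsch, S., Klüppelholz, S.: Certificates and witnesses for multi-objective $\omega$-regular queries in Markov decision processes. arXiv:2508.17859 (2025)
8. Baier, C., Kiefer, S., Klein, J., Müller, D., Worrell, J.: Markov chains and unambiguous automata. J. Comput. Syst. Sci. 136, 113–134 (2023)
9. Chakarov, A., Voronin, Y.-L., Sankaranarayanan, S.: Deductive proofs of almost sure persistence and recurrence properties. TACAS (2016)
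10. Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. J. ACM 42(4) (1995)
11. Couvreur, J.-M., Saheb, N., Sutre, G.: An optimal automata approach to LTL model checking of probabilistic systems. LPAR (2003)
12. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
13. Etessami, K., Yannakakis, M.: Model checking of recursive probabilistic systems. ACM Trans. Comput. Log. 13(2) (2012)
14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
15. Henzinger, T.A., Mallik, K., Sadeghi, P., Žikelić, Đ.: Supermartingale certificates for quantitative omega-regular verification and control. CAV (2025)
16. Kupferman, O., Vardi, M.Y.: Weak alternating automata are not that weak. ACM Trans. Comput. Log. 2(3) (2001)
17. Kupferman, O., Vardi, M.Y.: From linear time to branching time. ACM Trans. Comput. Log. 6(2) (2005)
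18. Kura, S., Unno, H.: A hierarchy of supermartingales for $\omega$-regular verification. PLDI (2026). arXiv:2512.00270
19. Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for probabilistic termination. POPL (2025)
20. McIver, A., Morgan, C., Kaminski, B.L., Katoen, J.-P.: A new proof rule for almost-sure termination. POPL (2018)
21. Mertens, J.-F., Samuel-Cahn, E., Zamir, S.: Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities. J. Appl. Probab. 15(4) (1978)
22. Sickert, S., Esparza, J., Jaax, S., Křetínský, J.: Limit-deterministic Büchi automata for linear temporal logic. CAV (2016)
23. Vardi, M.Y.: Verification of concurrent programs: the automata-theoretic framework. Ann. Pure Appl. Logic 51 (1991)
24. Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Inf. Comput. 115(1) (1994)

## A Proofs

*Measurability.* For a fixed finite sequence of automaton states, being a run within a measurable set of nodes is a measurable event. The events defining leaders are countable Boolean combinations of such events. By König's lemma, so is the event that a finite run has an infinite extension within the set.

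In a diamond-free automaton, the at most $m$ infinite runs from a node have distinct prefixes of every sufficiently large length. The sums defining $e$ and $V^b_\gamma$ are therefore pointwise limits of finite sums over extendable prefixes. Acceptance is measurable because $\omega$-regular languages are Borel. Finally, $s\mapsto\mathbb E_s[f]$ is measurable for every nonnegative measurable $f$ on trajectories.

*Proof (Lemma 1).* Fix $(s,q)\in D$ and work under $\Pr_s$. Let $\Pi_t$ be the finite set of runs $q_0\cdots q_t$ from $q$ that visit only nodes of $D$. Put
$$Y_t=\sum_{\Pi_t}W(S_t,q_t),\qquad\Delta_t=\sum_{\Pi_t}\psi(W(S_t,q_t))\,\mathbf 1_N(S_t,q_t).$$
Every run in $\Pi_{t+1}$ extends one in $\Pi_t$, and $W\ge0$. Hence
$$\mathbb E_s[Y_{t+1}\mid\mathcal F_t]\le\sum_{\Pi_t}\mathcal TW(S_t,q_t)\le Y_t-\Delta_t.$$
So $Y$ is a nonnegative supermartingale with $Y_0=W(s,q)$, and $\mathbb E_s\sum_t\Delta_t\le Y_0$. Almost surely, both $Y^*=\sup_tY_t$ and $\sum_t\Delta_t$ are finite.

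Whenever a run in $\Pi_t$ ends in $N$, we have $\Delta_t\ge\psi(Y^*)>0$. Almost surely, this happens for only finitely many $t$. By the Markov property, the same holds for runs started at any time $t_0$ in any $q$ with $(S_{t_0},q)\in D$. A countable union over $t_0$ and $q$ finishes the proof. ∎

*Proof (Lemma 2).* Let $\nu=\sum_{t\ge0}2^{-t-1}\Pr(S_t\in\cdot)$. Let $g_\gamma(s)$ be the sum of $V_\gamma(s,q)$ over all states $q$ and all families. By dominated convergence, we can choose $\gamma_1<\gamma_2<\cdots<1$ with $\int g_{\gamma_r}\,d\nu\le2^{-r}$.

Then $Z'=\{\sum_rg_{\gamma_r}<\infty\}$ has $\nu$-measure one, so almost surely $S_t\in Z'$ for all $t$. Put
$$Z=\{s:\Pr\nolimits_s(\forall t:S_t\in Z')=1\}.$$
This set lies in $Z'$, satisfies $\mu(Z)=1$, and is absorbing by the Markov property. This proves the first claim.

Define $\chi(z)=\frac12(1-\gamma_{\lfloor2z\rfloor+1})$, which is positive and nonincreasing. Let $r^*=\lfloor2w/\kappa\rfloor+1$. Some $r\le r^*$ has $v_r\le w/r^*<\kappa/2$. The term with this index is at least $(1-\gamma_{r^*})\kappa/2=\kappa\,\chi(w/\kappa)$, and all other terms are nonnegative. ∎

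*Proof (Lemma 3).* Let $E$ be the event that some infinite run visits only light nodes. On $E$, at each time $t$, some light node $(S_t,q)$ starts an infinite run. The probability that a given node starts an infinite run is at most the value of $e$ there. Hence
$$\Pr\nolimits_s(E\mid\mathcal F_t)\le\sum_{q:\,(S_t,q)\text{ light}}e(S_t,q)\le\tfrac12.$$
By Lévy's zero–one law, the left side tends to $\mathbf 1_E$ almost surely. So $\Pr_s(E)=0$. ∎

*Proof (Lemma 4).* The bounds $0\le V^b_\gamma\le e$ are immediate. Fix $x=(s,q)\in I_0$. For each $q'\in\delta(s,q)$ we have $\mathbb E_s[h(S_1,q')]\le h(x)=0$. So $(S_1,q')\in I_0$ almost surely, which gives $\mathcal T\mathbf 1_{I_0^c}(x)=0$.

A run with infinitely many ticks is accepting. Almost surely, therefore, each of the at most $m$ infinite runs from $q$ has $N_b(\rho)<\infty$. Dominated convergence gives $V^b_\gamma(x)\to0$.

The infinite runs from $q$ on $\omega$ are exactly the sequences $q\rho'$, where $\rho'$ is an infinite run on $\theta\omega$ from a state of $\delta(s,q)$. Moreover $N_b(q\rho')=\iota+N_{b^x}(\rho')$, where $\iota=\mathbf 1_{\{b=0,\ x\text{ heavy}\}}$. Since the successors of $x$ lie in $I_0$ almost surely, the Markov property gives
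$$\mathcal TV^{b^x}_\gamma(x)=\mathbb E_s\sum_\rho\big(1-\gamma^{N_b(\rho)-\iota}\big).$$
For $\iota=0$, this equals $V^b_\gamma(x)$. For $\iota=1$, it falls short of $V^b_\gamma(x)$ by
$$(1-\gamma)\,\mathbb E_s\sum_\rho\gamma^{N_b(\rho)-1}\ \ge\ (1-\gamma)\,\mathbb E_s\sum_\rho\gamma^{N_b(\rho)}=(1-\gamma)\big(e(x)-V^b_\gamma(x)\big).\qquad∎$$

*Proof (Lemma 5).* The bounds are immediate. The limit follows by dominated convergence, since $T$ is finite whenever a leader exists.

By Lemma 3 and König's lemma, $\mathrm{Reach}(\omega)$ is $\Pr_s$-almost surely finite for every $s$. If the fibre of $D$ over $s$ is nonempty, then so is $\mathrm{Reach}(\omega)$, and some state of the fibre is a leader. Hence $\lambda^D(s,\cdot)$ sums to at least $1$ over the fibre, which proves the first item.

For the second item, fix $x=(s,q)\in D$ and a trajectory $\omega$ from $s$. Suppose that some $q'\in\delta(s,q)$ is a leader of $\theta\omega$, and let $(T',q^*)$ be the greatest element of $\mathrm{Reach}(\theta\omega)$. We make three observations.

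- Prefixing $q$ to the run that witnesses the leadership of $q'$ gives a run within $D$ on $\omega$ that is in $q^*$ at time $T'+1$.
- If $(t,q'')\in\mathrm{Reach}(\omega)$ and $t\ge1$, deleting the first step shows that $(t-1,q'')\in\mathrm{Reach}(\theta\omega)$. So $\mathrm{Reach}(\omega)$ is finite, with greatest element $(T'+1,q^*)$. Therefore $q$ is a leader of $\omega$ and $T=T'+1$.
- No other state of $\delta(s,q)$ is a leader of $\theta\omega$. Otherwise there would be two distinct runs from $q$ to $q^*$ on the same finite word, contrary to diamond-freeness.

These observations give the following pathwise inequality, whose left side vanishes if no such $q'$ exists:
$$\sum_{q'\in\delta(s,q)}\mathbf 1_{\{q'\text{ is a leader of }\theta\omega\}}\big(1-\gamma^{T(\theta\omega)+1}\big)\ \le\ \mathbf 1_{\{q\text{ is a leader of }\omega\}}\big(1-\gamma^{T(\omega)}\big).$$
Taking expectations and using the Markov property, we obtain
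$$\mathcal TV^D_\gamma(x)\le V^D_\gamma(x)-(1-\gamma)\,\mathbb E_s\big[\mathbf 1_{\{q\text{ is a leader}\}}\gamma^{T}\big].$$
Since $\gamma^T\ge\gamma^{T+1}$, the last expectation is at least $\lambda^D(x)-V^D_\gamma(x)$. ∎
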